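# A short proof of the Wishart approximation to Tyler's estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—Drašković and Pascal obtained the Gaussian limit of the difference between Tyler's estimator and the sample covariance matrix (SCM) of Gaussian vectors having the same directions as the data. The setting is that of centered complex elliptically symmetric (CES) data with a nonsingular scatter matrix, in fixed dimension, the estimator being normalized by its trace relative to that matrix. This paper gives a short proof of their theorem which assumes no asymptotic property of Tyler's estimator. The fixed-point equation is rewritten, without approximation, as a weighted average of projections of the estimation error. The weights have a deterministic lower bound, so the Cauchy–Schwarz inequality gives the rate of convergence. The same identity then reduces the difference to an average of independent matrices, whose covariance takes one line to compute.

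**Index Terms**—Tyler's estimator, sample covariance matrix, complex elliptically symmetric distributions, Wishart approximation, central limit theorem

## I. INTRODUCTION

Adaptive signal processing requires an estimate of the noise covariance matrix. For Gaussian noise the SCM is the natural choice, and its Wishart law makes performance analysis tractable. For heavy-tailed noise, Tyler's estimator [1] is often preferred because it depends only on the directions of the observations. It is defined implicitly, however, which makes it harder to study.

Drašković and Pascal [2] connected the two estimators. Their theorem gives the limit law, in fixed dimension, of the difference between a suitably scaled Tyler's estimator and the SCM of Gaussian vectors with the same directions. Their proof imports from [3] both the limit law of Tyler's estimator and its asymptotic equivalence with an explicit matrix. It then splits the covariance of the difference into three terms and evaluates the cross term entry by entry. The later paper [4] restates the theorem and uses the same splitting for Maronna's M-estimators, a class that excludes Tyler's.

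The real difficulty lies in the imported part: one must show that the solution of a nonlinear equation is close to the true matrix, and then linearize it. In the real case, Tyler [1] proved consistency and asymptotic normality, and Dümbgen [5] gave a linear expansion that is uniform in the dimension. Soloveychik and Wiesel [6] and Franks and Moitra [7] obtained finite-sample error bounds. They bound the Hessian of the likelihood throughout a ball around the true matrix, and use geodesic convexity to place the estimator in that ball. The works [5]–[7] also control the dependence on the dimension, which is not attempted here.

The purpose of this paper is to prove the theorem of [2], including the imported part, from one exact identity, (11) below. This identity holds however far the estimator is from the true matrix. No preliminary consistency proof, localization, convexity or differentiation is therefore needed. The tools are the law of large numbers (LLN), the central limit theorem (CLT), the Cauchy–Schwarz inequality and one Gaussian moment formula.

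Several ingredients are borrowed. The linear expansion (15) is known [1], [3], [5]. Working with the inverse matrix under a trace constraint is done in [6]. The quadratic form in (13) is, apart from its weights, the geodesic Hessian of the likelihood at the true matrix [7], [8]. Pairing it with the error is the usual strong-convexity argument. What appears to be new is the use of the exact identity, with its global bound on the weights, in place of the local analysis.

Section II fixes the model and derives the moment formula. The theorem and its proof occupy Section III. Section IV checks the result in closed form, and Section V concludes.

The superscripts $^*$, $^T$ and $^H$ denote conjugation, transposition and conjugate transposition, and $\|\cdot\|$ is the Frobenius norm. The operator vec stacks columns, $\otimes$ is the Kronecker product, and $\mathbf K$ is defined by $\mathbf K\operatorname{vec}(\mathbf H)=\operatorname{vec}(\mathbf H^T)$. We write $\mathbb CN(\mathbf 0,\boldsymbol\Sigma,\boldsymbol\Omega)$ for the centered, possibly degenerate, complex Gaussian law with covariance $\boldsymbol\Sigma$ and pseudo-covariance $\boldsymbol\Omega$. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$, with the dimension $m\ge1$ fixed.

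## II. BACKGROUND

### A. CES distributions

Let $\mathbf M=\mathbf A\mathbf A^H$ with $\mathbf A\in\mathbb C^{m\times m}$ invertible. A centered CES vector with scatter matrix $\mathbf M$ has the form

$$\mathbf z=\tau\mathbf A\mathbf u, \tag{1}$$

where $\mathbf u$ is uniform on the unit sphere of $\mathbb C^m$ and $\tau$ is a real random variable independent of $\mathbf u$. We take $\tau\neq0$ almost surely, as is the case whenever $\mathbf z$ has a density. The matrix $\mathbf P=\mathbf u\mathbf u^H$ is the orthogonal projector on $\mathbf u$.

### B. The Gaussian case

Let $\nu$ be real and independent of $\mathbf u$, with $r=\nu^2\sim\frac12\chi^2_{2m}$. Then $r$ has mean $m$ and variance $m$, and $\mathbf w=\nu\mathbf u$ is a standard circular Gaussian vector. Its moments are

$$E[w_iw_j^*]=\delta_{ij},\qquad E[w_iw_j^*w_kw_l^*]=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}.$$

Since $\mathbf w\mathbf w^H=r\mathbf P$ and $E[r^2]=m(m+1)$, it follows that for every $m\times m$ matrix $\mathbf H$,

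$$E[\mathbf P]=\frac{\mathbf I}{m},\qquad E[\mathbf P\mathbf H\mathbf P]=\frac{\mathbf H+\operatorname{tr}(\mathbf H)\,\mathbf I}{m(m+1)}. \tag{2}$$

We also need this classical formula in vectorized form. Because $\operatorname{vec}(\mathbf P\mathbf H\mathbf P)=\operatorname{vec}(\mathbf P)\operatorname{vec}(\mathbf P)^H\operatorname{vec}(\mathbf H)$, it says that

$$E[\operatorname{vec}(\mathbf P)\operatorname{vec}(\mathbf P)^H]=\frac{\mathbf I_{m^2}+\operatorname{vec}(\mathbf I)\operatorname{vec}(\mathbf I)^H}{m(m+1)}.$$

Hence $\mathbf p=\operatorname{vec}(\mathbf A\mathbf P\mathbf A^H)=(\mathbf A^*\otimes\mathbf A)\operatorname{vec}(\mathbf P)$ satisfies

$$E[\mathbf p]=\frac{\operatorname{vec}(\mathbf M)}{m},\qquad E[\mathbf p\mathbf p^H]=\frac{\mathbf M^T\otimes\mathbf M+\operatorname{vec}(\mathbf M)\operatorname{vec}(\mathbf M)^H}{m(m+1)}. \tag{3}$$

### C. The SCM

Let $(\mathbf u_n,\nu_n)$ be independent copies of $(\mathbf u,\nu)$, and put $\mathbf P_n=\mathbf u_n\mathbf u_n^H$ and $r_n=\nu_n^2$. The vectors $\mathbf x_n=\nu_n\mathbf A\mathbf u_n$ are circular Gaussian with covariance $\mathbf M$. Their SCM is the Wishart matrix

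$$\widehat{\mathbf M}_{SCM}=\frac1N\sum_{n=1}^N\mathbf x_n\mathbf x_n^H=\frac1N\sum_{n=1}^N r_n\,\mathbf A\mathbf P_n\mathbf A^H. \tag{4}$$

### D. Tyler's estimator

Tyler's estimator of the sample $\mathbf z_1,\dots,\mathbf z_N$ is a positive definite solution of

$$\widehat{\mathbf M}_{FP}=\frac mN\sum_{n=1}^N\frac{\mathbf z_n\mathbf z_n^H}{\mathbf z_n^H\widehat{\mathbf M}_{FP}^{-1}\mathbf z_n}. \tag{5}$$

If $N>m$ and any $m$ of the vectors are linearly independent, a solution exists and is unique up to a positive factor [1], [9]. The independence condition holds almost surely in our model. This result serves only to define the estimator, since the proof below applies to any solution.

The free factor is fixed by $\operatorname{tr}(\mathbf M^{-1}\widehat{\mathbf M}_{FP})=m$. More generally, we allow any choice such that

$$\operatorname{tr}(\mathbf M^{-1}\widehat{\mathbf M}_{FP})=m+o_P(N^{-1/2}). \tag{6}$$

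## III. MAIN CONTRIBUTION

Take $(\mathbf u_n,\nu_n)$ as in Section II-C, and let $\mathbf z_n=\tau_n\mathbf A\mathbf u_n$, where the $\tau_n$ are any almost surely nonzero real random variables. Thus $\mathbf z_n$ and $\mathbf x_n$ differ only by a scalar factor.

**Theorem III.1** (Drašković and Pascal [2]). *Let $m\geq 1$ be fixed and $\mathbf M$ positive definite. Let $\widehat{\mathbf M}_{SCM}$ be given by (4), and let $\widehat{\mathbf M}_{FP}$ be a positive definite solution of (5) satisfying (6). Then, as $N\to\infty$,*

$$\sqrt N\operatorname{vec}(\widehat{\mathbf M}_{FP}-\widehat{\mathbf M}_{SCM})\xrightarrow{d}\mathbb CN(\mathbf 0,\boldsymbol\Sigma,\boldsymbol\Omega), \tag{7}$$

*with*

$$\begin{aligned}
\boldsymbol\Sigma&=\frac1m\,\mathbf M^T\otimes\mathbf M+\frac{m-1}{m^2}\operatorname{vec}(\mathbf M)\operatorname{vec}(\mathbf M)^H,\\
\boldsymbol\Omega&=\frac1m\,(\mathbf M^T\otimes\mathbf M)\mathbf K+\frac{m-1}{m^2}\operatorname{vec}(\mathbf M)\operatorname{vec}(\mathbf M)^T.
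\end{aligned} \tag{8}$$

**Remark III.1**

- *Condition (6) is implicit in [2], so it does not restrict the result.* There, the estimator is scaled so that $\sqrt N\operatorname{vec}(\widehat{\mathbf M}_{FP}-\mathbf M)$ has a centered Gaussian limit with covariance
$$\boldsymbol\Sigma_{FP}=\frac{m+1}{m}\Big(\mathbf M^T\otimes\mathbf M-\frac1m\operatorname{vec}(\mathbf M)\operatorname{vec}(\mathbf M)^H\Big). \tag{9}$$
Since $\boldsymbol\Sigma_{FP}\operatorname{vec}(\mathbf M^{-1})=\mathbf 0$, any such scaling satisfies (6). Formula (9) is not used in the proof.
- *Some condition on the scale is necessary.* Multiplying $\widehat{\mathbf M}_{FP}$ by $1+N^{-1/2}$ preserves (5) but shifts the limit in (7) by $\operatorname{vec}(\mathbf M)$.

*Proof:* All sums run over $n=1,\dots,N$.

**1) An exact identity.** Write

$$\widehat{\mathbf M}_{FP}=c\,\mathbf A\mathbf B^{-1}\mathbf A^H,$$

where $c>0$ is chosen so that the positive definite matrix $\mathbf B$ has trace $m$. Put

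$$\mathbf D=\mathbf B-\mathbf I,\qquad q_n=\mathbf u_n^H\mathbf B\mathbf u_n,\qquad \mathbf Q_n=\mathbf I-\mathbf P_n.$$

Then $\mathbf D$ is Hermitian with trace zero, and

$$0<q_n\le\operatorname{tr}\mathbf B=m,\qquad |q_n-1|\le\|\mathbf D\|. \tag{10}$$

The factors $\tau_n$, $c$ and $\mathbf A$ cancel from (5), leaving $\mathbf B^{-1}=\frac mN\sum\mathbf P_n/q_n$. Multiply this equation on the right by $\mathbf B$, and use

$$\mathbf P_n\mathbf B=\mathbf P_n\mathbf B\mathbf P_n+\mathbf P_n\mathbf B\mathbf Q_n=q_n\mathbf P_n+\mathbf P_n\mathbf D\mathbf Q_n.$$

The result is

$$\boxed{\;\mathbf G:=\mathbf I-\frac mN\sum\mathbf P_n=\frac mN\sum\frac{\mathbf P_n\mathbf D\mathbf Q_n}{q_n}.\;} \tag{11}$$

By (2) and the CLT, $\mathbf G=O_P(N^{-1/2})$.

**2) The rate.** Consider the linear map $L(\mathbf H)=\frac mN\sum\mathbf P_n\mathbf H\mathbf Q_n$. For fixed $\mathbf H$ of trace zero, (2) shows that its expectation is $\mathbf H-\frac1{m+1}\mathbf H=\frac m{m+1}\mathbf H$. The LLN, applied to a basis of the matrices of trace zero, therefore gives random numbers $\varepsilon_N\to0$ almost surely such that

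$$\Big\|L(\mathbf H)-\frac m{m+1}\mathbf H\Big\|\le\varepsilon_N\|\mathbf H\|\quad\text{for all }\mathbf H\text{ of trace zero.} \tag{12}$$

In particular, (12) holds for the random matrix $\mathbf D$.

Since $\mathbf P_n$ and $\mathbf Q_n$ are orthogonal projectors, $\operatorname{tr}(\mathbf D\mathbf P_n\mathbf D\mathbf Q_n)=\|\mathbf P_n\mathbf D\mathbf Q_n\|^2\ge0$. Using in turn Cauchy–Schwarz, (11), the bound $q_n\le m$ and (12), we get

$$\begin{aligned}
\|\mathbf D\|\,\|\mathbf G\|\ \ge\ \operatorname{tr}(\mathbf D\mathbf G)&=\frac mN\sum\frac{\|\mathbf P_n\mathbf D\mathbf Q_n\|^2}{q_n}\\
&\ge\frac1m\operatorname{tr}\big(\mathbf D\,L(\mathbf D)\big)\ \ge\ \frac1m\Big(\frac m{m+1}-\varepsilon_N\Big)\|\mathbf D\|^2.
\end{aligned} \tag{13}$$

Thus $\|\mathbf D\|\le4m\|\mathbf G\|$ as soon as $\varepsilon_N\le1/4$, and so $\mathbf D=O_P(N^{-1/2})$.

**3) The expansion.** By (10), we now have $\max_n|q_n^{-1}-1|=o_P(1)$. Since $\|\mathbf P_n\mathbf D\mathbf Q_n\|\le\|\mathbf D\|$, comparing (11) with (12) gives

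$$\Big\|\mathbf G-\frac m{m+1}\mathbf D\Big\|\le\Big(m\max_n|q_n^{-1}-1|+\varepsilon_N\Big)\|\mathbf D\|=o_P(N^{-1/2}). \tag{14}$$

Moreover, $\mathbf B^{-1}=\mathbf I-\mathbf D+O_P(N^{-1})$, which has trace $m+O_P(N^{-1})$. The left side of (6) equals $c\operatorname{tr}(\mathbf B^{-1})$, so $c=1+o_P(N^{-1/2})$. Hence

$$c\,\mathbf B^{-1}=\mathbf I-\frac{m+1}m\,\mathbf G+o_P(N^{-1/2}),$$

that is,

$$\widehat{\mathbf M}_{FP}=\frac1N\sum\Big[(m+1)\mathbf A\mathbf P_n\mathbf A^H-\frac{\mathbf M}m\Big]+o_P(N^{-1/2}). \tag{15}$$

**4) The limit law.** Let $\mathbf p_n=\operatorname{vec}(\mathbf A\mathbf P_n\mathbf A^H)$. Subtracting (4) from (15) yields

$$\begin{gathered}
\sqrt N\operatorname{vec}(\widehat{\mathbf M}_{FP}-\widehat{\mathbf M}_{SCM})=\frac1{\sqrt N}\sum\mathbf y_n+o_P(1),\\
\mathbf y_n=(m+1-r_n)\,\mathbf p_n-\frac{\operatorname{vec}(\mathbf M)}m.
\end{gathered} \tag{16}$$

The $\mathbf y_n$ are independent and identically distributed. The scalar $m+1-r_n$ is independent of $\mathbf p_n$, with mean $1$ and second moment $m+1$. By (3), $\mathbf y_n$ is therefore centered, and

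$$E[\mathbf y_n\mathbf y_n^H]=(m+1)\,E[\mathbf p\mathbf p^H]-\frac{\operatorname{vec}(\mathbf M)\operatorname{vec}(\mathbf M)^H}{m^2}=\boldsymbol\Sigma.$$

Every Hermitian $\mathbf H$ satisfies $\operatorname{vec}(\mathbf H)^T=\operatorname{vec}(\mathbf H)^H\mathbf K$. Both $\mathbf y_n$ and $\operatorname{vec}(\mathbf M)$ are vectorized Hermitian matrices, so $E[\mathbf y_n\mathbf y_n^T]=\boldsymbol\Sigma\mathbf K=\boldsymbol\Omega$. The CLT and Slutsky's lemma, applied to (16), give (7). ∎

## IV. VERIFICATIONS

Monte Carlo experiments for Theorem III.1 are reported in [2], and none are added here. The formulas can also be checked by hand in three ways.

First, let $\mathbf M=\mathbf I$ and $m\ge2$, and view $\mathbf y_n$ as a matrix. By (2), a diagonal entry has variance $\frac2m-\frac1{m^2}$ and an off-diagonal entry has variance $\frac1m$. Two distinct diagonal entries have covariance $\frac1m-\frac1{m^2}$. These are the three constants examined numerically in [2].

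Second, suppose that $\operatorname{tr}(\mathbf M^{-1}\widehat{\mathbf M}_{FP})=m$ exactly. Then, for every $N>m$,

$$\sqrt N\operatorname{tr}\big(\mathbf M^{-1}(\widehat{\mathbf M}_{FP}-\widehat{\mathbf M}_{SCM})\big)=\frac1{\sqrt N}\sum_{n=1}^N(m-r_n),$$

which has variance $m$. The value predicted by (8) is $\operatorname{vec}(\mathbf M^{-1})^H\boldsymbol\Sigma\operatorname{vec}(\mathbf M^{-1})=1+(m-1)=m$.

Third, by (3), the vectorized summand of (15) has covariance

$$(m+1)^2\big(E[\mathbf p\mathbf p^H]-E[\mathbf p]E[\mathbf p]^H\big)=\boldsymbol\Sigma_{FP}.$$

The limit law (9) of Tyler's estimator, which is an input in [2], thus comes out of the proof as a by-product.

## V. CONCLUSION

In fixed dimension and under the normalization (6), the theorem of Drašković and Pascal follows from the identity (11). Taking its inner product with the error gives the rate of convergence, and replacing its weights by $1$ gives the linear expansion.

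Formula (16) also explains the size of the limit. To first order, Tyler's estimator gives each direction the constant weight $m+1$, whereas the SCM gives it the random weight $r_n$. The difference of these weights has second moment $m+1$, against $m(m+1)$ for $r_n$ itself. Their ratio is the factor $1/m$ in (8).
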